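\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Logit Fixed Points Beyond the r-Lambert Function:\\ A Sharp Obstruction to Closed Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed points of the logit dynamics in a two-strategy population game can be written with the $r$-Lambert function, a special function of two arguments. This paper determines what is needed for $n$ strategies. We allow any finite formula built from algebraic functions, solutions of linear differential equations, and arbitrary $C^\infty$ special functions. We prove that such a formula for a logit fixed point, valid on any open set of payoff matrices, must use a special function of at least $n(n-1)$ arguments, and that this number is attained. More generally, we compute the least number of arguments for every analytic branch of fixed points of a nondegenerate, rationally parametrized family of games. The only possible saving comes from merging strategies whose shares stay in a constant ratio. In a single nondegenerate game, a branch is an $r$-Lambert expression in the rationality level exactly when at most two strategies remain after merging. The bounds extend to several populations under irreducibility conditions. As a by-product, three-strategy coordination games give an explicit analytic function of three variables that is not a finite superposition of $C^\infty$ functions of two, a transcendental counterpart of Hilbert's thirteenth problem.
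\end{abstract}

\section{Introduction}

Evolutionary game theory relates the rule by which individuals revise their strategies to the behavior of the population as a whole \cite{sandholm}. The analysis of such a model usually begins with its fixed points. For imitative rules and linear payoffs, these are found by linear algebra. For \emph{logit learning}, where agents favor better strategies to a degree set by a rationality level $\beta$, they solve a transcendental system. Its solutions are the logit quantal response equilibria of McKelvey and Palfrey \cite{mp}.

Gavin, Cao and Paarporn \cite{gcp} solved this system for all two-strategy population games with the $r$-Lambert function of Mez\H{o} and Baricz \cite{mb}. They then used the known properties of that function to count the fixed points and to express their stability. Larger games have been studied by other means, including numerical path following \cite{turocy}, contraction and Lyapunov arguments \cite{cc}, and spectral conditions \cite{wang}. It is natural to ask whether the explicit approach extends to them. One might hope to nest several $r$-Lambert functions, or to find some other special function of a few arguments that serves all games.

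Existing impossibility results do not decide this. The methods of Liouville and Rosenlicht \cite{ros69,bcdj} and monodromy arguments \cite{kmz} show that certain transcendental equations have no elementary solution. Here, however, the solution of such an equation is already an admissible building block. Once arbitrary building blocks are admitted, the question is of the type of Hilbert's thirteenth problem \cite{hilbert}. Continuous functions of one variable and addition represent every continuous function on a cube \cite{kolm}. For analytic or smooth building blocks, counting arguments show that some functions cannot be represented \cite{hilbert,vit}. Ostrowski gave an explicit function that is not composed of algebraic functions and analytic functions of one variable, by proving that it satisfies no algebraic differential equation \cite{ost}. Stepanova constructed differentially algebraic functions that are not composed of addition and analytic functions of one variable \cite{step}. Logit fixed points satisfy a complete first-order rational system of differential equations in the payoffs, and we know of no earlier superposition bound that applies to them.

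The main contribution of this paper is the exact number of arguments that a smooth special function must have in a finite formula for a logit fixed point. For the class of all $n$-strategy games it is $n(n-1)$, the total number of payoff differences. Thus no composition, however long, breaks the problem into smaller pieces. We also determine this number for every nondegenerate family of games with rational parametrization, and we characterize the individual nondegenerate games that the $r$-Lambert function can solve. A version for several populations covers normal-form and network games.

The proofs use the differential forms introduced by Ax \cite{ax} and Rosenlicht \cite{ros76}. Their inductive pattern follows the irreducibility proofs for the first Painlev\'e equation \cite{nish,ume}. The step that handles an arbitrary special function is as follows. A function of too few arguments is constant along some direction in which the game changes. If it helped to compute the fixed point, the log-odds would have to move in that direction at a rate independent of the state, and the payoffs do not permit this.

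Section \ref{sec:prelim} recalls the logit dynamics and the facts that we cite, and Section \ref{sec:problem} defines formulas. Section \ref{sec:analysis} states the results, Section \ref{sec:examples} applies them to examples, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

A population of unit mass chooses among $n\geq2$ strategies. Its state is a probability vector $x\in\R^n$, and the payoff vector is $Ax$ for a real $n\times n$ matrix $A$. With $B:=\beta A$, the \emph{logit dynamics} are
\begin{equation}\label{eq:dyn}
\dot x_i=\frac{e^{(Bx)_i}}{\sum_j e^{(Bx)_j}}-x_i .
\end{equation}
Every fixed point has positive coordinates. Define the \emph{odds} $m_i:=x_i/x_n$ and the \emph{payoff differences} $v_i(x):=(Bx)_i-(Bx)_n$ for $i<n$. The fixed points are the solutions of
\begin{equation}\label{eq:fp}
\log m_i=v_i(x)\quad\text{for all } i.
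\end{equation}
Here $v(x)=ax$, where $a$ is the $(n-1)\times n$ matrix with entries $a_{ij}:=B_{ij}-B_{nj}$.

\begin{definition}
A square matrix $B$ is \emph{nondegenerate} if there is no $h\neq0$ with $\sum_ih_i=0$ for which all entries of $Bh$ are equal.
\end{definition}

In other words, distinct states have distinct payoff differences. This fails only on a proper algebraic set of matrices.

\subsection{The $r$-Lambert function}

We write $y=W_r(z)$ for any smooth local solution of $ye^y+ry=z$, regarded as a function of $(r,z)$ \cite{mb}. For $n=2$, equation \eqref{eq:fp} reads $x_1/(1-x_1)=re^{-\mu x_1}$ with $r=e^{a_{12}}$ and $\mu=a_{12}-a_{11}$. Nondegeneracy means $\mu\neq0$. In that case, away from bifurcation points, the formula of \cite{gcp} is
\begin{equation}\label{eq:rlam}
x_1=W_r(\mu r)/\mu .
\end{equation}

\subsection{Differentials}

Let $K\subseteq L$ be fields of characteristic zero. Let $\Omega_{L/K}$ be the $L$-vector space of K\"ahler differentials, with universal derivation $\dd:L\to\Omega_{L/K}$. We use three facts from \cite{ros76}; see also \cite{ax}.
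\begin{itemize}
\item[(D1)] The span of $\dd f_1,\dots,\dd f_h$ has dimension $\td K(f_1,\dots,f_h)/K$. The differentials of a transcendence basis of $L/K$ form a basis of $\Omega_{L/K}$.
\item[(D2)] A derivation $D$ of $L$ with $DK\subseteq K$ acts additively on $\Omega_{L/K}$ by $D(f\,\dd g)=Df\,\dd g+f\,\dd(Dg)$.
\item[(D3)] Let $c_1,\dots,c_h\in K$ be linearly independent over $\Q$, let $u_1,\dots,u_h\in L\setminus\{0\}$, and let $w\in L$. If $\sum_jc_j\,\dd u_j/u_j=\dd w$, then $w$ and all $u_j$ are algebraic over $K$.
\end{itemize}
For $D$ as in (D2), a direct computation gives
\begin{equation}\label{eq:horizontal}
D\Big(\frac{\dd u}{u}-\dd w\Big)=\dd\Big(\frac{Du}{u}-Dw\Big).
\end{equation}

\section{Problem Description}\label{sec:problem}

A \emph{family} of games is a matrix $B(\theta)$ whose entries are rational functions of $\theta$, without poles on a connected open set $U\subseteq\R^s$. It is nondegenerate if at least one of its members is. The parameters may include $\beta$, the payoffs, or both. A \emph{branch} is a real-analytic map $x(\theta)$ on $U$ whose values are fixed points. By the implicit function theorem, every fixed point with nonsingular Jacobian lies on a branch over a neighborhood of its parameter. We write $\partial_l:=\partial/\partial\theta_l$.

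Call a function \emph{algebraic over} a list of functions if it is a root of a polynomial of positive degree whose coefficients are real polynomials in the entries of the list, and whose leading coefficient vanishes nowhere.

\begin{definition}\label{def:formula}
A \emph{formula} on a nonempty open set $U'\subseteq U$ is a finite list of $C^\infty$ real functions on $U'$. It starts with $\theta_1,\dots,\theta_s$ and grows by steps of four kinds.
\begin{enumerate}
\item An \emph{algebraic step} appends a function that is algebraic over the list.
\item A \emph{linear step} appends a partial derivative of an entry, or the components of a vector $y$ with $\partial_ly=M_ly$ for all $l$, where the entries of the matrices $M_l$ are in the list.
\item A \emph{nonlinear step of order $\rho$} appends $y_1,\dots,y_\rho$, all of whose first partial derivatives are algebraic over the enlarged list.
\item A \emph{special step with $k$ arguments} appends $g(u_1,\dots,u_k)$, where the $u_j$ are in the list and $g$ is any $C^\infty$ function on an open set containing the range of $(u_1,\dots,u_k)$.
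\end{enumerate}
It is a formula \emph{for} each of its entries.
\end{definition}

Algebraic steps give constants, arithmetic, and roots of polynomials of any degree. Linear steps give exponentials, logarithms, antiderivatives, and hypergeometric functions of any number of variables at their regular points. Neither kind will be restricted, and neither will the length of the formula.

\begin{definition}\label{def:complexity}
A branch has \emph{complexity} $(N,\nu)$ if the following hold.
\begin{enumerate}
\item Every formula for any one of its coordinates, on any $U'$, contains a special step with at least $N$ arguments or a nonlinear step of order at least $\nu$.
\item Near each point of a dense open subset of $U$, the whole branch has a formula made of algebraic steps and special steps with $N$ arguments. It also has one made of algebraic steps and a single nonlinear step of order $\nu$.
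\end{enumerate}
\end{definition}

The problem is to find the complexity of a given branch.

\section{Analysis}\label{sec:analysis}

\subsection{Formulas for All Games}

We begin with the question that \eqref{eq:rlam} answers for two strategies.

\begin{theorem}[All $n$-Strategy Games]\label{thm:all}
Let $B=\beta A$, with parameters $\theta=(\beta,A)$, or with $\theta=A$ and a fixed $\beta>0$. Every branch has complexity
\[
\big(n(n-1),\;n-1\big).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{ap:all}.
\end{proof}

Since only $n(n-1)$ numbers enter \eqref{eq:fp}, no formula needs fewer arguments than the one that simply gives the solution a name. For three strategies, all smooth functions of five variables together do not suffice.

For two strategies, the theorem shows that \eqref{eq:rlam} is optimal. It follows that $W_r(z)$ is not a finite composition of algebraic functions and $C^\infty$ functions of one variable on any open set with $r>0$. Otherwise, substitution in \eqref{eq:rlam} would contradict the theorem. In particular, the $r$-Lambert function does not reduce to the ordinary Lambert function.

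\subsection{Formulas for Structured Families}

Games with additional structure can be simpler. Given a branch, put strategies $i$ and $j$ in the same \emph{cell} if $x_i/x_j$ is constant on $U$. Label the cells $1,\dots,\kappa$, and let $X_C$ be the total share of cell $C$. Then $x=PX$ for the constant $n\times\kappa$ matrix with $P_{iC}=x_i/X_C$ if $i\in C$, and $P_{iC}=0$ otherwise. The \emph{merged game} is
\[
\bar B(\theta):=P^\top B(\theta)P .
\]
If $\kappa=1$, the branch is constant.

\begin{theorem}[Complexity of a Family]\label{thm:family}
Consider a branch of a nondegenerate family with $\kappa\geq2$ cells. Let $N$ be the largest rank on $U$ of the Jacobian of
\[
\theta\mapsto\big(\bar B_{CC'}(\theta)-\bar B_{\kappa C'}(\theta)\big)_{C<\kappa,\;C'\leq\kappa}.
\]
Then the branch has complexity $(N,\kappa-1)$.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:family}.
\end{proof}

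Merging is therefore the only simplification available in a nondegenerate family. After merging, a formula needs either a special function with as many arguments as there are independent payoff differences, or a differential system of full order.

\subsection{Formulas for a Single Game}

Now fix $A$ and let $\theta=\beta$. A formula may then use constants that depend on $A$ in any way. The \emph{principal branch} is the branch through the uniform state, on an interval around $\beta=0$. A partition of the strategies is \emph{equitable} if, for any two blocks $C,C'$, possibly equal, the sum $\sum_{j\in C'}A_{ij}$ is the same for all $i\in C$.

\begin{theorem}[Solvability by the $r$-Lambert Function]\label{thm:single}
Let $A$ be nondegenerate. A branch $x(\beta)$ has, on some interval, a formula made of algebraic steps, linear steps and evaluations of the $r$-Lambert function if and only if it has at most two cells. The cells of the principal branch form the coarsest equitable partition of $A$.
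\end{theorem}
\begin{proof}
See Appendix \ref{ap:single}.
\end{proof}

For the principal branch this is a finite test on the payoff matrix. For instance, if a nondegenerate $A$ has three different row sums, its principal branch has no $r$-Lambert formula.

\subsection{Several Populations}\label{sec:multi}

Let population $q$ have $n_q\geq2$ strategies and state $x^q$. We use the $\nu:=\sum_q(n_q-1)$ coordinates $x^q_i$ with $i<n_q$. Odds and payoff differences are taken within each population, relative to its last strategy, and the payoff differences include the factor $\beta$. The fixed points again solve \eqref{eq:fp}, now with $m,v\in\R^\nu$.

A family is now a vector $v$ of polynomials in $x$ whose coefficients are rational functions of $\theta$ without poles on $U$. We require $v$ to be \emph{multi-affine}, that is, of degree at most one in each $x^q$. This includes all finite normal-form games. Consider the following conditions, of which the first two concern $v$ as a polynomial over the field $\R(\theta)$.
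\begin{itemize}
\item[(C1)] There is no nonempty proper set of populations whose payoff differences depend only on the states of populations in that set.
\item[(C2)] No nonzero integer combination of $v_1,\dots,v_\nu$ is independent of $x$.
\item[(C3)] No nonzero integer combination of $\log m_1,\dots,\log m_\nu$ is constant along the branch.
\end{itemize}

\begin{theorem}[Several Populations]\label{thm:multi}
Consider a branch of a multi-affine family satisfying (C1)--(C3). Let $N$ be the largest rank on $U$ of the Jacobian of the map from $\theta$ to the coefficients of $v$. Then the branch has complexity $(N,\nu)$.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:multi}.
\end{proof}

Condition (C3) holds for every branch if the family allows \emph{free bonuses}. By this we mean that, near some $\theta_0$, the parameters can be varied smoothly so as to add an arbitrary small vector $b\in\R^\nu$ to $v$. Along this variation, $b=\log m-v(x;\theta_0)$. The map $b\mapsto\log m$ thus has a smooth left inverse, so its image is open and lies in no hyperplane.

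\section{Examples}\label{sec:examples}

The coordination games $A=\diag(1,1,2)$ and $A=\diag(1,2,3)$ are both nondegenerate. In the first, the principal branch has cells $\{1,2\}$ and $\{3\}$, and
\[
x_1+x_2=W_r(\mu r)/\mu,\qquad r=2e^{-2\beta},\quad \mu=-\tfrac52\beta .
\]
The second has three different row sums. By Theorem \ref{thm:single}, no nesting of $r$-Lambert functions gives its principal branch.

Next, let $B=\diag(\theta_1,\theta_2,\theta_3)$, and let $x(\theta)$ be the solution near $\theta=0$ of
\begin{equation}\label{eq:three}
x_i=\frac{e^{\theta_ix_i}}{e^{\theta_1x_1}+e^{\theta_2x_2}+e^{\theta_3x_3}},\qquad i=1,2,3.
\end{equation}
Since $\log(x_i/x_j)=(\theta_i-\theta_j)/3+O(|\theta|^2)$, there are three cells, and Theorem \ref{thm:family} gives $N=3$. Hence $x_1(\theta_1,\theta_2,\theta_3)$ is not a finite superposition of $C^\infty$ functions of two variables on any open set, even if algebraic functions of any number of variables are also allowed. Hilbert asked the corresponding question for a root of a polynomial of degree seven. Our method does not address that case, since it treats algebraic functions as free.

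Table \ref{tab} lists further families. The diagonal family is treated as in \eqref{eq:three}. The others allow free bonuses and satisfy (C1) and (C2). For symmetric matrices, a bonus is produced by adding $b\mathbf 1^\top+\mathbf 1b^\top$. In the last two rows, each node $q$ of a strongly connected directed graph $(V,E)$ with $|V|\geq2$ is a two-strategy population, with
\[
v_q=b_q+\sum_{(q',q)\in E}J_{qq'}\,x^{q'}_1 .
\]
In the last row, $J$ is a fixed invertible matrix that is nonzero on every edge. The fixed points are then the steady states of a recurrent sigmoid network with input $b$. It follows that no finite feedforward network with smooth scalar activations computes them exactly on an open set of inputs.

\begin{table}[ht]
\centering
\begin{tabular}{l c c}
Family & $N$ & $\nu$\\
\hline
All $n\times n$ matrices & $n(n-1)$ & $n-1$\\
Symmetric matrices & $\binom{n+1}{2}-1$ & $n-1$\\
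Diagonal matrices, near $0$ & $n$ & $n-1$\\
Normal form, $\geq2$ players & $\sum_q(n_q-1)\prod_{q'\neq q}n_{q'}$ & $\sum_q(n_q-1)$\\
Network, $\theta=(b,J)$ & $|V|+|E|$ & $|V|$\\
Network, $\theta=b$ & $|V|$ & $|V|$
\end{tabular}
\caption{The complexity $(N,\nu)$ of logit fixed points.}\label{tab}
\end{table}

Some hypothesis on the payoffs is necessary. If they do not depend on the state, the fixed point is an elementary function of them. The conclusion is also not shared by all equations of this general shape. For example, $\log m=b+cm$ has two parameters, but its solution $m=-W(-ce^b)/c$ uses only the one-argument Lambert function $W$.

\section{Conclusions}\label{sec:conclusion}

This paper determined how many arguments a smooth special function needs in order to express logit fixed points in finite terms. The answer is $n(n-1)$ for general $n$-strategy games. Within nondegenerate rational families, it falls below the number of independent payoff differences only through the merging of strategies. In an individual nondegenerate game, the $r$-Lambert function reaches exactly the branches with at most two cells.

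The results concern exact finite formulas. They do not restrict infinite series, definite integrals with parameters, or numerical approximation. Two questions remain open. One is to classify the degenerate families that violate (C2) or (C3). The other is whether $C^\infty$ can be replaced by a fixed finite order of smoothness, given that continuity alone is not enough \cite{kolm}.

\appendix

Throughout the Appendix we fix $\theta_0\in U$, chosen in the domain of the formula when one is given. Let $\LL$ be the fraction field of the formal power series ring $\R[[\theta-\theta_0]]$. The $\partial_l$ are derivations of $\LL$, and the elements killed by all of them are the real numbers. We replace every smooth function by its Taylor series at $\theta_0$. This respects sums, products and derivatives, and it sends nowhere vanishing functions to nonzero series. It is injective on analytic functions on $U$.

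Put $K_0:=\R(\theta)$. A \emph{differential subfield} is a subfield of $\LL$ that contains $K_0$ and is closed under every $\partial_l$. The $\nu$ odds and the $\nu$ coordinates of $x$ are rational functions of each other. We say that $m$ is \emph{free} over a field if its components are algebraically independent over that field.

For a vector $\ell=(\ell^q_i)$ of length $\nu$, define the operator $Y_\ell:=\sum_j\ell_jm_j\,\partial/\partial m_j$. In the coordinates $x$ it is
\begin{equation}\label{eq:Y}
Y_\ell=\sum_q\sum_{i<n_q}x^q_i\big(\ell^q_i-\ell^q\cdot x^q\big)\frac{\partial}{\partial x^q_i},
\end{equation}
where $\ell^q\cdot x^q:=\sum_{i<n_q}\ell^q_ix^q_i$. Let $G$ be the matrix with entries $m_j\,\partial v_i/\partial m_j$, so that $G\ell=Y_\ell v$. Finally, $v^D$ denotes the polynomial obtained by applying a derivation $D$ to the coefficients of $v$.

We first prove Theorem \ref{thm:multi} and then deduce the others. The three lemmas that we need are proved independently in Appendices \ref{ap:relations}--\ref{ap:degree}.

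\subsection{Proof of Theorem \ref{thm:multi}}\label{ap:multi}

By (C3) and Lemma \ref{lem:relations}, $m$ is free over $K_0$.

\emph{Step 1: the upper bounds.} By \eqref{eq:Y}, the matrix $G$ vanishes when all $\nu$ coordinates of $x$ are zero. So $\det(I-G)$ is a nonzero polynomial in $x$ over $K_0$, and it does not vanish identically along the branch. On a dense open subset of $U$, it is nonzero and the coefficient map has rank $N$. There, differentiating \eqref{eq:fp} gives
\begin{equation}\label{eq:ode}
\partial_l\log m=(I-G)^{-1}v^{\partial_l}(x).
\end{equation}
Thus $m$ is obtained by one nonlinear step of order $\nu$.

By the implicit function theorem, $x$ is locally a smooth function of the coefficients of $v$. By the constant rank theorem, these are locally smooth functions of $N$ of them. This gives the formula with $N$ arguments. Note also that $N\geq1$, since otherwise $m$ would be constant by \eqref{eq:ode}.

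\emph{Step 2: over any differential subfield $K$, the vector $m$ is either free or algebraic.} Suppose it is neither. Then the space $\Lambda_K$ of Lemma \ref{lem:relations} is neither $0$ nor $\Q^\nu$, and
\[
Y_\ell(\lambda\cdot v)=0\qquad\text{for all }\lambda\in\Lambda_K,\ \ell\in\Lambda_K^\perp .
\]
This holds along the branch. Since $m$ is free over $K_0$, it is an identity of polynomials in $x$.

Let $\mathcal J$ be the set of populations $q$ such that $\ell^q=0$ for all $\ell\in\Lambda_K^\perp$. It is a proper subset because $\Lambda_K^\perp\neq0$. By Lemma \ref{lem:degree}, each $\lambda\cdot v$ with $\lambda\in\Lambda_K$ depends only on the populations in $\mathcal J$. If $\mathcal J$ is empty, this contradicts (C2). Otherwise, $\Lambda_K$ contains all unit vectors belonging to populations in $\mathcal J$, which contradicts (C1).

\emph{Step 3: adjoining constants.} Let $L\supseteq\LL$ be a field with a derivation $D$ whose restriction to $\LL$ is an $\LL$-linear combination of the $\partial_l$. Let $K\supseteq K_0$ be a subfield of $L$ with $DK\subseteq K$, over which $m$ is free. We claim:
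\begin{quote}
If $m$ is algebraic over $K(F)$, where $F\subseteq L$ is a set of elements killed by $D$, then $v^D=0$.
\end{quote}
Indeed, put $\ell_i:=Dm_i/m_i$. By \eqref{eq:fp}, $\ell_i=D(v_i(x))$. Both $m_i$ and $v_i(x)$ are algebraic over $K(F)$, so Lemma \ref{lem:constants} shows that $\ell_i$ is algebraic over $K$. The chain rule gives
\begin{equation}\label{eq:identity}
\ell=v^D(x)+(Y_\ell v)(x).
\end{equation}
Since $m$ is still free over $K(\ell)$, equation \eqref{eq:identity} is an identity of polynomials in $x$. In particular, every $Y_\ell v_i$ is multi-affine.

For each population $q$, some $v_i$ depends on $x^q$. This follows from (C2) if there is one population, and from (C1) if there are several. Lemma \ref{lem:degree} now gives $\ell=0$, and then \eqref{eq:identity} gives $v^D=0$.

\emph{Step 4: induction along a formula.} Take a formula whose special steps have fewer than $N$ arguments and whose nonlinear steps have order less than $\nu$. We construct differential subfields $K_0\subseteq K_1\subseteq\cdots$ such that $K_j$ contains the entries of the first $j$ steps and $m$ is free over $K_j$. Given $K_j$, Step 2 shows that it suffices to find a differential subfield $K_{j+1}$ that contains $K_j$ and the new entries, and over which $m$ is not algebraic.

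\emph{Algebraic and nonlinear steps.} Let $y$ denote the new entries, and let $K_{j+1}$ consist of the elements of $\LL$ that are algebraic over $K_j(y)$. It contains the derivatives of $y$. Differentiating minimal polynomials then shows that it is closed under every $\partial_l$. Its transcendence degree over $K_j$ is less than $\nu$, so $m$ is not algebraic over it.

\emph{Special steps.} Let the new entry be $g(u)$, with $u=(u_1,\dots,u_k)$ and $k<N$. Let $F$ consist of the series of $g^{(\alpha)}(u)$, for all partial derivatives $g^{(\alpha)}$ of $g$, including $g$ itself. By the chain rule, $K_{j+1}:=K_j(F)$ is a differential subfield.

Consider the derivations $D=\sum_l\xi_l\partial_l$ with $\xi\in K_j^s$. The conditions $Du_1=\dots=Du_k=0$ define a subspace of codimension at most $k$. The condition $v^D=0$ defines a subspace of codimension $N$. Hence some $D$ has $Du=0$ and $v^D\neq0$. This $D$ preserves $K_j$, and it kills $F$ by the chain rule. By Step 3, $m$ is not algebraic over $K_{j+1}$.

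\emph{Linear steps.} A partial derivative of an entry already lies in $K_j$. If instead $\partial_ly=M_ly$ for all $l$, then $K_{j+1}:=K_j(y)$ is a differential subfield. Since $N\geq1$, we can choose $l$ so that $D=\partial_l$ has $v^D\neq0$.

Let $\Phi$ be a square matrix of new indeterminates, and extend $D$ to $\LL(\Phi)$ by $D\Phi=M_l\Phi$. The field $K:=K_j(\Phi)$ is preserved by $D$, and $m$ is free over it. The vector $f:=\Phi^{-1}y$ satisfies $Df=0$, and $K_{j+1}\subseteq K(f)$. By Step 3, $m$ is not algebraic over $K_{j+1}$.

This completes the induction. The share of any strategy is a nonconstant rational function of $m$, so it does not belong to the last field. It is therefore not an entry of the formula. \qed

\subsection{Proof of Theorem \ref{thm:family}}\label{ap:family}

A fixed point satisfies $\log x_i=(Bx)_i-\log Z$, where $Z$ is the denominator in \eqref{eq:dyn}. Averaging over $i\in C$ with weights $P_{iC}$ gives
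\[
\log X_C=(\bar BX)_C-\sum_{i\in C}P_{iC}\log P_{iC}-\log Z .
\]
So $X$ is a branch for the game $\bar B$ with constant bonuses, which do not affect the rank $N$. Each $x_i$ is a positive constant multiple of some $X_C$. It therefore suffices to check the hypotheses of Theorem \ref{thm:multi} for $X$. Condition (C1) is vacuous for one population.

Let $\Lambda$ be the space of $\lambda\in\Q^{n-1}$ for which $\lambda\cdot\log m$ is constant, where $m$ denotes the odds of the original branch. Choose an integer basis $\ell^{(1)},\dots,\ell^{(e)}$ of $\Lambda^\perp\subseteq\R^{n-1}$. Since $\log m(\theta)-\log m(\theta_0)\in\Lambda^\perp$, there are positive analytic functions $t_1,\dots,t_e$ with
\[
m_j=m_j(\theta_0)\prod_{\alpha=1}^e t_\alpha^{\ell^{(\alpha)}_j}.
\]
We include $j=n$ by setting $m_n=1$ and $\ell^{(\alpha)}_n=0$. By Lemma \ref{lem:relations}, $\td K_0(m)/K_0=e$. Hence the $t_\alpha$ are algebraically independent over $K_0$, and two strategies carry the same monomial in $t$ exactly when they lie in the same cell.

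For $\lambda\in\Lambda$, let $\gamma$ be the constant value of $\lambda\cdot\log m=\lambda^\top ax$. Using $\sum_jx_j=1$ and dividing by $x_n$, we get
\[
\sum_{j=1}^n\big((\lambda^\top a)_j-\gamma\big)m_j=0 .
\]
The coefficient of each monomial in $t$ must vanish. That is,
\begin{equation}\label{eq:merge}
\big(\lambda^\top a(\theta)P\big)_C=\gamma\quad\text{for all cells $C$ and all }\theta\in U .
\end{equation}

Let $H:=\{Ph\mid\sum_Ch_C=0\}$, a space of dimension $\kappa-1$. By \eqref{eq:merge}, $a(\theta)$ maps $H$ into $\Lambda^\perp$. It does so injectively when $B(\theta)$ is nondegenerate, so $e\geq\kappa-1$. Since $K_0(m)=K_0(X)$, the $\kappa-1$ odds of $X$ are free over $K_0$. This gives (C3).

If $i$ and $i'$ lie in the same cell, then $\log m_i-\log m_{i'}$ is constant. Applying \eqref{eq:merge} to this relation shows that $BPh$ is constant on each cell whenever $\sum_Ch_C=0$. If in addition all entries of $\bar Bh=P^\top BPh$ are equal, then so are all entries of $BPh$. For nondegenerate $B(\theta)$, this forces $Ph=0$ and hence $h=0$. So $\bar B(\theta)$ is nondegenerate. The linear part of its payoff differences is then an invertible matrix, which gives (C2). \qed

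\subsection{Proof of Theorem \ref{thm:all}}\label{ap:all}

Every open set of matrices contains a nondegenerate one. Adding $b\mathbf 1^\top$ to $B$, with $b_n=0$, adds $(b_1,\dots,b_{n-1})$ to $v$. So the family allows free bonuses, and (C3) holds by the argument in Section \ref{sec:multi}. In particular, $\kappa=n$. The map $\theta\mapsto a$ has largest rank $n(n-1)$, and Theorem \ref{thm:family} applies. \qed

\subsection{Proof of Theorem \ref{thm:single}}\label{ap:single}

If $\kappa=1$, the branch is constant. If $\kappa=2$, Appendix \ref{ap:family} gives $X_1/(1-X_1)=re^{-\mu X_1}$, where $\log r$ is affine in $\beta$ and $\mu$ is a nonzero multiple of $\beta$. By Step 1 of Appendix \ref{ap:multi}, the solution is nonsingular on some interval not containing $0$. There it is given by \eqref{eq:rlam}.

Conversely, let $y=W_r(z)$, where $r$ and $z$ are entries of a formula. After shrinking the interval, $y$ is either identically zero or nowhere zero. In the second case, differentiate $ye^y+ry=z$ with respect to $\beta$ and substitute $e^y=z/y-r$. This yields
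\[
\big((1+y)z-ry^2\big)\,y'=y\,(z'-yr').
\]
The coefficient of $y'$ equals $y\big((1+y)e^y+r\big)$, which is nonzero because $W_r(z)$ is differentiable in $z$. So each evaluation can be replaced by algebraic steps, linear steps and at most one nonlinear step of order one. If $\kappa\geq3$, the resulting formula contradicts Theorem \ref{thm:family}.

Finally, consider the principal branch. Since $x(0)$ is uniform, strategies in the same cell have equal shares. Equation \eqref{eq:merge}, applied to $\log m_i-\log m_{i'}=0$, then says that the cells form an equitable partition.

Given any equitable partition, the logit map preserves the states that are constant on its blocks. For small $|\beta|$ this map is a contraction, so its unique fixed point is such a state. By analyticity, the same holds along the whole branch. Every block therefore lies in a cell. \qed

\subsection{Algebraic Relations Among the Odds}\label{ap:relations}

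The following lemma adapts the argument of Ax \cite{ax}. It holds for any branch, without (C1)--(C3). For $\lambda\in\Z^\nu$, write $m^\lambda:=\prod_im_i^{\lambda_i}$.

\begin{lemma}[Relations Are Monomial]\label{lem:relations}
Let $K$ be a differential subfield. Let $\Lambda_K\subseteq\Q^\nu$ be spanned by the $\lambda\in\Z^\nu$ for which $m^\lambda$ is algebraic over $K$. Then:
\begin{enumerate}
\item $\td K(m)/K=\nu-\dim\Lambda_K$;
\item $\lambda^\top G\ell=0$ along the branch for all $\lambda\in\Lambda_K$ and $\ell\in\Lambda_K^\perp$;
\item $\Lambda_{K_0}$ consists of the $\lambda\in\Q^\nu$ for which $\lambda\cdot\log m$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
In $\Omega_{\LL/K}$, put $\zeta_i:=\dd m_i/m_i$ and $\omega_i:=\zeta_i-\dd(v_i(x))$. The coefficients of $v$ lie in $K$, so $\omega=(I-G)\zeta$. Define
\[
R:=\{c\in\LL^\nu\mid c^\top\omega=0\},\quad R':=\{c\in\LL^\nu\mid c^\top\zeta=0\}.
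\]
Let $e:=\td K(m)/K$. By (D1), $\dim R'=\nu-e$ and $\Lambda_K\subseteq R'$. Since the $\omega_i$ lie in the span of the $\zeta_i$, we also have $\dim R\geq\nu-e$.

By \eqref{eq:fp} and \eqref{eq:horizontal}, $\partial_l\omega_i=0$. Hence $R$ is closed under entrywise differentiation. Take its basis in reduced row echelon form. A derivative of a basis vector lies in $R$ and vanishes in all pivot positions, so it is zero. The basis therefore consists of real vectors.

Write such a vector as $c=\sum_\alpha\gamma_\alpha\lambda_\alpha$, with $\lambda_\alpha\in\Z^\nu$ and with real numbers $\gamma_\alpha$ that are linearly independent over $\Q$. Then
\[
\sum_\alpha\gamma_\alpha\frac{\dd(m^{\lambda_\alpha})}{m^{\lambda_\alpha}}=\dd\big(c\cdot v(x)\big),
\]
so every $\lambda_\alpha$ lies in $\Lambda_K$ by (D3). Thus $R\subseteq\operatorname{span}_{\LL}\Lambda_K\subseteq R'$. Comparing dimensions shows that all three spaces are equal, which proves 1).

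For $\lambda\in\Lambda_K$, we now have $\lambda^\top\zeta=\lambda^\top\omega=0$. Hence
\begin{equation}\label{eq:exact}
\dd\big(\lambda\cdot v(x)\big)=\lambda^\top G\zeta=0 .
\end{equation}
So $G^\top\lambda\in R'=\operatorname{span}_{\LL}\Lambda_K$, which proves 2).

For 3), let $\lambda\in\Lambda_{K_0}$ be an integer vector, and put $u:=m^\lambda$ and $w:=\lambda\cdot v(x)$. Both are algebraic over $\R(\theta)$, the latter by \eqref{eq:exact}. In $\Omega_{K_0(u,w)/\R}$ we therefore have $\dd f=\sum_l\partial_lf\,\dd\theta_l$ for every $f$. Since $\partial_lu/u=\partial_lw$, it follows that $\dd u/u=\dd w$. By (D3), $w=\lambda\cdot\log m$ is algebraic over $\R$, and hence constant. The reverse inclusion is immediate.
\end{proof}

\subsection{Extensions by Constants}\label{ap:constants}

The next lemma is in the spirit of \cite{ros69}. It allows the extension to contain arbitrarily many new constants.

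\begin{lemma}[New Constants]\label{lem:constants}
Let $L$ be a field of characteristic zero with a derivation $D$. Let $K$ be a subfield with $DK\subseteq K$, and let $F\subseteq L$ be a set of elements killed by $D$. Suppose that $u\neq0$ and $w$ are algebraic over $K(F)$ and satisfy $Du/u=Dw$. Then $Dw$ is algebraic over $K$.
\end{lemma}

\begin{proof}
The elements of $L$ that are algebraic over $K(F)$ form a field preserved by $D$, so we may assume that this field is $L$. Choose a transcendence basis $(f_\alpha)$ of $L/K$ inside $F$. By (D1), there is a finite expansion
\begin{equation}\label{eq:expand}
\frac{\dd u}{u}-\dd w=\sum_\alpha c_\alpha\,\dd f_\alpha\qquad\text{in }\Omega_{L/K}.
\end{equation}
Apply $D$. The left side gives zero by \eqref{eq:horizontal}, and the right side gives $\sum_\alpha Dc_\alpha\,\dd f_\alpha$. Hence $Dc_\alpha=0$ for all $\alpha$.

Let $\varepsilon$ be an indeterminate, and consider the ring homomorphism
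\[
\sigma:L\to L((\varepsilon)),\qquad \sigma(f):=\sum_{j\geq0}\frac{D^jf}{j!}\,\varepsilon^j .
\]
Both $\sigma$ and the inclusion of $L$ send $K$ into $K((\varepsilon))$. So both induce maps from $\Omega_{L/K}$ to $\Omega_{L((\varepsilon))/K((\varepsilon))}$. They agree on the right side of \eqref{eq:expand}, because $\sigma$ fixes every $c_\alpha$ and $f_\alpha$. Subtracting the two images of the left side gives
\[
\frac{\dd(\sigma(u)/u)}{\sigma(u)/u}=\dd\big(\sigma(w)-w\big).
\]
By (D3), the power series $(\sigma(w)-w)/\varepsilon$ is algebraic over $K((\varepsilon))$. It is therefore a root of a polynomial with coefficients in $K[[\varepsilon]]$, not all divisible by $\varepsilon$. Its constant term is $Dw$. Setting $\varepsilon=0$ gives a nonzero polynomial over $K$ with root $Dw$.
\end{proof}

\subsection{Multi-Affine Payoffs}\label{ap:degree}

The last lemma is the only place in the lower bound of Theorem \ref{thm:multi} where the multi-affine form of the payoffs is exploited.

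\begin{lemma}[Shifting the Log-Odds Raises the Degree]\label{lem:degree}
Let $f$ be a multi-affine polynomial and $\ell$ a vector, both over the same field. If $Y_\ell f$ is multi-affine, then for each population $q$, either $\ell^q=0$ or $f$ does not depend on $x^q$.
\end{lemma}

\begin{proof}
Let $f_1$ be the part of $f$ that is homogeneous of degree one in $x^q$. The terms of \eqref{eq:Y} belonging to other populations do not raise the degree in $x^q$. Hence the part of $Y_\ell f$ of degree two in $x^q$ is
\[
-(\ell^q\cdot x^q)\sum_{i<n_q}x^q_i\frac{\partial f}{\partial x^q_i}=-(\ell^q\cdot x^q)\,f_1 .
\]
This product of polynomials vanishes only if $\ell^q=0$ or $f_1=0$.
\end{proof}

\end{document}
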